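# A Short Proof of Local Safety and Ultimate Boundedness for Barrier-State Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Satharasi et al. (2026): under two rank conditions, a gain condition, and a bound on the initial errors, their barrier-state actor-critic controller is safe and uniformly ultimately bounded. The proof rests on the observation that the estimator-observer errors and the critic-actor errors obey the same linear time-varying system with skew-symmetric coupling. One energy estimate, used twice, then handles all the adaptive laws. The printed statement needs repair, because its assumption on the value function cannot hold and, once that assumption is localized, its gain conditions admit a counterexample. We prove the theorem under the localized assumption with corrected constants. The controller, the set of initial conditions, and the conclusions are unchanged.

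*Keywords:* Barrier states; Adaptive dynamic programming; Ultimate boundedness.

## 1. Introduction

A controller that learns online has to respect state constraints while its estimates are still inaccurate. This requirement is usually expressed through set invariance (Blanchini (1999)). It can be enforced with control barrier functions (Ames et al. (2014)) or, for box constraints, with a change of coordinates (Mahmud et al. (2021)). For more general constraints, Almubarak et al. (2023) append a barrier state (BaS) to the plant, so that safety follows from boundedness.

Satharasi et al. (2026) combine a BaS with concurrent learning (Chowdhary and Johnson (2010)) and with actor-critic laws of the type studied by Kamalapurkar et al. (2016). Their Theorem 1 asserts local uniform ultimate boundedness and safety. As in Kamalapurkar et al. (2016), the proof substitutes every update law into a composite Lyapunov function and estimates the resulting expansion, which is cubic in the weight errors. It also calls on a lemma for the least-squares gain, a projection lemma, an ultimate boundedness theorem, and a lemma on the BaS.

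In this paper, we show that the expansion and these auxiliary results can be avoided. First, we observe that the actor is coupled to the critic in the same way that the BaS observer is coupled to the parameter estimator. A single lemma then bounds both gain matrices and gives both dissipation inequalities, without any estimate of the coupling terms. Second, safety follows from a conserved quantity of the BaS model. The only outside result used in the proof is existence and continuation of solutions. Third, we identify the repairs that the printed statement needs (Remarks 1 and 2) and give a counterexample to its gain conditions under the localized assumption (Section 7).

The Lyapunov function is that of Satharasi et al. (2026), whose set of initial conditions is defined through it. Skew-symmetric error models and least-squares energy estimates are classical (Morgan and Narendra (1977); Slotine and Li (1989)). The use of an extra actor term to cancel a critic term goes back to Vamvoudakis and Lewis (2010). Our contribution is the reduction of both adaptive loops to one linear model.

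## 2. Problem Formulation

The plant is
$$\dot x=Y(x)\theta+f(x)+g(x)u, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and unknown parameter $\theta\in\mathbb R^p$. The safe set is $\mathcal S=\{x\mid h(x)\ge0\}$, where $h\in C^1(\mathbb R^n;\mathbb R)$ and $h(0)>0$. Gradients are row vectors, and all scalar gains are positive.

**Assumption 1.** The maps $Y,f,g$ are locally Lipschitz, and $\|\theta\|\le\overline\theta$ for a known $\overline\theta>0$.

Sections 3–5 restate the design of Satharasi et al. (2026) and put its error equations in a common form.

## 3. Safety-Embedded Model

Let $B:(0,\infty)\to\mathbb R$ be smooth, with $B'<0$ and $B(0^+)=\infty$. Put $\beta=B\circ h$, $\beta_0=\beta(0)$, and $\Phi=B'\circ B^{-1}$. For $h(x(0))>0$, the BaS solves
$$\dot z=\Phi(z+\beta_0)\nabla h(x)\dot x,\qquad z(0)=\beta(x(0))-\beta_0 .$$
The augmented state $s=(x,z)$ therefore obeys
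$$\dot s=A\theta+F+Gu,\qquad [A\ \ F\ \ G]=\begin{bmatrix}I_n\\ \Phi\nabla h\end{bmatrix}[Y\ \ f\ \ g]. \tag{2}$$
Since $(B^{-1})'=1/\Phi$, the quantity $B^{-1}(z+\beta_0)-h(x)$ is conserved under every input. It starts at zero, so
$$h(x(t))=B^{-1}(z(t)+\beta_0)>0 \tag{3}$$
for as long as the solution exists. Thus $s$ remains on the graph $\mathcal C$ of $\beta-\beta_0$. For $\chi>0$, let $\mathcal C_\chi=\{s\in\mathcal C\mid\|s\|\le\chi\}$. This set is compact, because $h\ge B^{-1}(\beta_0+\chi)>0$ on it.

## 4. Parameter Estimator Design

A history stack stores, for $N$ past time windows, the increment $\mathcal X_i$ of $x$, the integral $\mathcal Y_i$ of $Y$, and the integral $\mathcal G_i$ of $f+gu$. By (1), $\mathcal X_i-\mathcal G_i=\mathcal Y_i\theta$. The stack is piecewise constant in time. Define
$$\Sigma=\sum_{i=1}^N\frac{\mathcal Y_i^\top\mathcal Y_i}{1+\kappa\|\mathcal Y_i\|^2}\preceq\frac N\kappa I .$$
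As in the original proof, the stack has full rank from the initial time.

**Assumption 2.** There is $\underline\sigma_\theta>0$ such that $\Sigma\succeq\underline\sigma_\theta I$ at all times.

Let $\tilde z=z-\hat z$, $\tilde\theta=\theta-\hat\theta$, and $\Xi_z=\Phi\nabla h\,Y$. The observer and the estimator are
$$
\begin{aligned}
\dot{\hat z}&=\Phi\nabla h\,(Y\hat\theta+f+gu)+\gamma\tilde z,\\
\dot{\hat\theta}&=\Gamma(\phi-\zeta\hat\theta),\qquad
\dot\Gamma=\eta\,(\beta_\theta\Gamma-k_\theta\Gamma\Sigma\Gamma),\qquad\Gamma(0)\succ0,\\
\phi&=\Xi_z^\top\tilde z+k_\theta\sum_{i=1}^N\frac{\mathcal Y_i^\top(\mathcal X_i-\mathcal G_i-\mathcal Y_i\hat\theta)}{1+\kappa\|\mathcal Y_i\|^2}
=\Xi_z^\top\tilde z+k_\theta\Sigma\tilde\theta .
\end{aligned}
$$
The scalars $\zeta$ and $\eta$ implement the projection. If $\|\hat\theta\|\ge\overline\theta$ and $\hat\theta^\top\Gamma\phi>0$, then $\zeta=\hat\theta^\top\Gamma\phi/\hat\theta^\top\Gamma\hat\theta$ and $\eta=0$. Otherwise, $\zeta=0$ and $\eta=1$. Since $\tilde\theta^\top\hat\theta\le\|\hat\theta\|(\overline\theta-\|\hat\theta\|)$,
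$$0\le\eta\le1,\qquad\zeta\,\tilde\theta^\top\hat\theta\le0. \tag{4}$$
The error equations are
$$
\begin{aligned}
\Gamma^{-1}\dot{\tilde\theta}&=-k_\theta\Sigma\tilde\theta-\Xi_z^\top\tilde z+\zeta\hat\theta,\\
\dot{\tilde z}&=-\gamma\tilde z+\Xi_z\tilde\theta,\\
\tfrac{d}{dt}\Gamma^{-1}&=\eta\,(k_\theta\Sigma-\beta_\theta\Gamma^{-1}).
\end{aligned}\tag{5}
$$

Because the projection is discontinuous, we use Krasovskii solutions, which include all Carathéodory solutions. Convexification preserves (4) and (5). Such solutions exist locally, and a maximal solution that stays in a compact subset of the state space is defined for all $t\ge0$ (Filippov (1988), §7). Differential relations are understood almost everywhere.

## 5. Control Design

### 5.1 Optimal Control Problem

Let $Q,R\succ0$ and $G_R=GR^{-1}G^\top$. For the system (2) and the cost $\int_0^\infty(s^\top Qs+u^\top Ru)\,dt$, the Hamilton–Jacobi–Bellman equation is
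$$\nabla V^*(A\theta+F)+s^\top Qs-\tfrac14\nabla V^*G_R\nabla V^{*\top}=0. \tag{6}$$
Fix a radius $\chi>0$.

**Assumption 3.** The function $V^*\in C^1(\mathbb R^{n+1};\mathbb R)$ is positive definite and satisfies (6) on $\mathcal C_\chi$.

*Remark 1.* Satharasi et al. (2026) assume more, namely that the optimal cost is finite and $C^1$ on all of $\mathbb R^{n+1}$. This never holds for (2). At $s=(0,z_0)$ with $z_0>0$, the conserved quantity of Section 3 is nonzero, whereas it vanishes at the origin. Every trajectory from that point therefore avoids a neighborhood of the origin and has infinite cost. (Almubarak et al. (2023) add a compensation term to the BaS to obtain stabilizability.) Read literally, the original theorem is thus vacuously true. Assumption 3 involves only states that the closed loop can visit, and Section 7 shows that it can be met.

### 5.2 Value Function Approximation and Bellman Error

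Let $\Omega\supseteq\mathcal C_\chi$ be a compact set on which $A,F,G$ are defined and continuous. An overline on a function of $s$ denotes an upper bound for its norm on $\Omega$. Write $V^*=W^\top\sigma+\epsilon$, where $\sigma\in C^1(\mathbb R^{n+1};\mathbb R^L)$ and $\|W\|\le\overline W$. Put $G_\sigma=\nabla\sigma G_R\nabla\sigma^\top$ and $G_\epsilon=\nabla\epsilon G_R\nabla\epsilon^\top$.

The critic and actor weights $\hat W_c,\hat W_a$ have errors $\tilde W_c=W-\hat W_c$ and $\tilde W_a=W-\hat W_a$. The control input, the regressor, and the Bellman error are
$$
\begin{aligned}
u&=-\tfrac12R^{-1}G^\top\nabla\sigma^\top\hat W_a,\\
\omega&=\nabla\sigma(A\hat\theta+F)-\tfrac12G_\sigma\hat W_a,\\
\hat\delta&=\omega^\top\hat W_c+s^\top Qs+\tfrac14\hat W_a^\top G_\sigma\hat W_a .
\end{aligned}
$$
At the ideal parameters, $\hat\delta$ equals $\Delta=W^\top\nabla\sigma(A\theta+F)+s^\top Qs-\frac14W^\top G_\sigma W$. Substituting $\hat W_c=W-\tilde W_c$ and completing the square gives
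$$\hat\delta=-\omega^\top\tilde W_c+\tfrac14(W-\hat W_a)^\top G_\sigma\tilde W_a-W^\top\nabla\sigma A\tilde\theta+\Delta. \tag{7}$$

### 5.3 Update Laws for Actor and Critic Weights

Let $\rho=1+\nu\|\omega\|^2$ and $\psi=\omega/\rho$. Fix any $\overline\psi\ge1/(2\sqrt\nu)$, so that $\|\psi\|\le\overline\psi$. Given piecewise continuous extrapolation points $s_1(t),\dots,s_M(t)\in\Omega$, write
$$\langle\varphi\rangle=k_{c_1}\varphi(s)+\frac{k_{c_2}}M\sum_{k=1}^M\varphi(s_k),\qquad
\Xi_a=\tfrac14\langle G_\sigma\hat W_a\psi^\top\rangle .$$
In this notation, the update laws are
$$
\begin{aligned}
\dot{\hat W}_c&=-\Upsilon\langle\psi\hat\delta\rangle,\qquad
\dot\Upsilon=\beta_c\Upsilon-\Upsilon\langle\psi\psi^\top\rangle\Upsilon,\qquad\Upsilon(0)\succ0,\\
\dot{\hat W}_a&=-k_{a_1}(\hat W_a-\hat W_c)-k_{a_2}\hat W_a+\Xi_a\hat W_c .
\end{aligned}
$$

**Assumption 4.** There is $\underline c_1>0$ such that $\frac1M\sum_{k=1}^M\psi(s_k)\psi(s_k)^\top\succeq\underline c_1I$ along the solutions considered.

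The term $-\frac14\hat W_a^\top G_\sigma\tilde W_a$ in (7) contributes exactly $-\Xi_a^\top\tilde W_a$ to $\langle\psi\hat\delta\rangle$. With $k_a=k_{a_1}+k_{a_2}$, the error equations are therefore
$$
\begin{aligned}
\Upsilon^{-1}\dot{\tilde W}_c&=-\langle\rho\psi\psi^\top\rangle\tilde W_c-\Xi_a^\top\tilde W_a+d_c,\\
\dot{\tilde W}_a&=-k_a\tilde W_a+\Xi_a\tilde W_c+d_a,\\
\tfrac d{dt}\Upsilon^{-1}&=\langle\psi\psi^\top\rangle-\beta_c\Upsilon^{-1},
\end{aligned}\tag{8}
$$
where
$$d_c=\big\langle\psi\,\big(\Delta-W^\top\nabla\sigma A\tilde\theta+\tfrac14W^\top G_\sigma\tilde W_a\big)\big\rangle,\qquad d_a=k_{a_1}\tilde W_c+k_{a_2}W-\Xi_aW .$$

## 6. Stability Analysis

Systems (5) and (8) have the same form, and the following lemma applies to both.

**Lemma 1.** *Suppose that*
$$P\dot y=-Hy-\Xi^\top w+d_y,\qquad\dot w=-kw+\Xi y+d_w,\qquad\dot P=\eta\,(S-bP),$$
*where $k,b,\underline S>0$ are constants, $P(0)\succ0$, $0\le\eta(t)\le1$, $H(t)\succeq S(t)\succeq\underline SI$, and $S$ is bounded. Then $P\succ0$, and $P$ and $P^{-1}$ are bounded in terms of $P(0)$, $b$, and the bounds on $S$. If $P^{-1}\preceq\overline pI$, then $E=\frac12y^\top Py+\frac12\|w\|^2$ satisfies*
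$$\dot E\le-\Big[\big(1-\tfrac\eta2\big)\underline S+\frac{\eta b}{2\overline p}\Big]\|y\|^2-k\|w\|^2+y^\top d_y+w^\top d_w .$$

**Proof.** For a unit vector $v$, the scalar $v^\top Pv$ cannot decrease while it is below $\underline S/b$, and cannot increase while it is above $\sup\|S\|/b$. This gives the bounds. In $\dot E$, the two terms containing $\Xi$ cancel, leaving
$$\dot E=-y^\top\big(H-\tfrac\eta2S+\tfrac{\eta b}2P\big)y-k\|w\|^2+y^\top d_y+w^\top d_w.\qquad\square$$

In (5), $H=S=k_\theta\Sigma$. In (8), $\eta=1$ and $H\succeq S=\langle\psi\psi^\top\rangle\succeq k_{c_2}\underline c_1I$, because $\rho\ge1$. Hence there are positive constants with $\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I$ and $\underline\Upsilon I\preceq\Upsilon\preceq\overline\Upsilon I$. The bracket in Lemma 1 is bounded below in the two cases by
$$\lambda_\theta=\tfrac12\big(k_\theta\underline\sigma_\theta+\min\{k_\theta\underline\sigma_\theta,\ \beta_\theta/\overline\Gamma\}\big),\qquad
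\lambda_c=\tfrac12\big(k_{c_2}\underline c_1+\beta_c/\overline\Upsilon\big).$$

Let $E_\theta$ and $E_W$ be the energies of (5) and (8), and put
$$Z=(s,\tilde z,\tilde\theta,\tilde W_c,\tilde W_a),\qquad V_L=V^*(s)+E_\theta+E_W .$$
Let $\underline v_l,\overline v_l$ be class $\mathcal K$ functions with $\underline v_l(\|Z\|)\le V_L\le\overline v_l(\|Z\|)$ on a neighborhood of the ball $\|Z\|\le\chi$, and set $r=\overline v_l^{-1}(\underline v_l(\chi))\le\chi$. With $k_c=(k_{c_1}+k_{c_2})\overline\psi$, define
$$
\begin{aligned}
\varpi_0&=\tfrac12\overline W\,\overline{G_\sigma}+\tfrac12\overline{\nabla\epsilon}\,\overline{G_R}\,\overline{\nabla\sigma},&
\varpi_1&=k_c\overline W\,\overline{\nabla\sigma}\,\overline A,&
\varpi_2&=k_c\overline\Delta,\\
\varpi_3&=\varpi_0+(k_{a_2}+\varpi_5)\overline W,&
\varpi_4&=k_{a_1}+\varpi_5,&
\varpi_5&=\tfrac14k_c\overline W\,\overline{G_\sigma},
\end{aligned}
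$$
and
$$
\begin{aligned}
D(Z)={}&\lambda_{\min}(Q)\|s\|^2+\gamma\tilde z^2+\lambda_\theta\|\tilde\theta\|^2+\lambda_c\|\tilde W_c\|^2+(k_a-\varpi_5)\|\tilde W_a\|^2\\
&-(\varpi_1\|\tilde\theta\|+\varpi_2)\|\tilde W_c\|-(\varpi_3+\varpi_4\|\tilde W_c\|)\|\tilde W_a\|-\tfrac14\overline{G_\epsilon}.
\end{aligned}
$$
The theorem uses a single gain condition. Corollary 1 derives it from conditions in the original form.

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that for some $\mu\in(0,r]$,*
$$D(Z)>0\quad\text{whenever}\quad\mu\le\|Z\|\le\chi. \tag{9}$$
*Then every maximal solution with $\|Z(0)\|\le r$ is defined for all $t\ge0$ and satisfies*
$$\|Z(t)\|\le\chi,\qquad h(x(t))\ge B^{-1}(\beta_0+\chi)>0 .$$
*Moreover, $\|Z(t)\|\le\underline v_l^{-1}(\overline v_l(\mu))$ for all $t\ge T$, where $T$ does not depend on the solution. The same holds from any initial time. Thus the closed loop is safe and locally uniformly ultimately bounded.*

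**Proof.** Lemma 1, applied to (5) with (4), gives
$$\dot E_\theta\le-\lambda_\theta\|\tilde\theta\|^2-\gamma\tilde z^2. \tag{10}$$
Suppose that $s\in\mathcal C_\chi$. Since $\|\Xi_aW\|\le\varpi_5\|\hat W_a\|\le\varpi_5(\overline W+\|\tilde W_a\|)$, Lemma 1 applied to (8) gives
$$
\begin{aligned}
\dot E_W\le{}&-\lambda_c\|\tilde W_c\|^2-k_a\|\tilde W_a\|^2+\|\tilde W_c\|\big(\varpi_2+\varpi_1\|\tilde\theta\|+\varpi_5\|\tilde W_a\|\big)\\
&+\|\tilde W_a\|\big(k_{a_1}\|\tilde W_c\|+(k_{a_2}+\varpi_5)\overline W+\varpi_5\|\tilde W_a\|\big).
\end{aligned}\tag{11}
$$
By (6) and $\nabla\epsilon=\nabla V^*-W^\top\nabla\sigma$,
$$
\begin{aligned}
\dot V^*&=-s^\top Qs+\tfrac14\nabla V^*G_R\nabla V^{*\top}-\tfrac12\nabla V^*G_R\nabla\sigma^\top(W-\tilde W_a)\\
&=-s^\top Qs+\tfrac14G_\epsilon-\tfrac14W^\top G_\sigma W+\tfrac12\nabla V^*G_R\nabla\sigma^\top\tilde W_a\\
&\le-\lambda_{\min}(Q)\|s\|^2+\tfrac14\overline{G_\epsilon}+\varpi_0\|\tilde W_a\|.
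\end{aligned}\tag{12}
$$
The sum of (10)–(12) is $\dot V_L\le-D(Z)$.

The rest is the usual level-set argument (cf. Khalil (2002), Section 4.8). By continuity and compactness, (6) and the overlined bounds hold on $\mathcal C_{\chi'}$ up to errors that vanish as $\chi'\downarrow\chi$. Since (9) is a strict inequality on a compact set, there are $\chi'>\chi$ and $d>0$ such that $\dot V_L\le-d$ whenever $\mu\le\|Z\|\le\chi'$. Now $V_L>\overline v_l(\mu)$ implies $\|Z\|>\mu$. Hence, for as long as $\|Z\|<\chi'$,
$$\underline v_l(\|Z(t)\|)\le V_L(t)\le\max\{\overline v_l(\mu),\ \overline v_l(r)-d\,t\}\le\underline v_l(\chi). \tag{13}$$
So $\|Z\|\le\chi$, and the radius $\chi'$ is never reached. Together with the bounds on $\Gamma$ and $\Upsilon$, this confines the solution to a compact set, so it exists for all $t\ge0$. The safety margin follows from (3), and the ultimate bound follows from (13) with $T=\overline v_l(r)/d$. None of the constants depends on the initial time. $\square$

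**Corollary 1** (Theorem 1 of Satharasi et al. (2026), corrected). *Let Assumptions 1–4 hold, and let $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ be such that*
$$\alpha_\theta=\lambda_\theta-\frac{\varpi_1^2}{2\varepsilon_1},\qquad\alpha_c=\lambda_c-\frac{\varepsilon_1+\varepsilon_2}2,\qquad\alpha_a=k_a-\varpi_5-\frac{\varepsilon_3}2$$
*are positive. Put $\alpha=\min\{\lambda_{\min}(Q),\gamma,\alpha_\theta,\alpha_c,\alpha_a\}$, let $\upsilon_l$ be a class $\mathcal K$ function with $\upsilon_l(y)\le\alpha y^2/2$, and define*
$$\iota(y)=\frac{\varpi_2^2}{2\varepsilon_2}+\frac{(\varpi_3+\varpi_4y)^2}{2\varepsilon_3}+\tfrac14\overline{G_\epsilon}.$$
*If $\upsilon_l^{-1}(\iota(\mu))\le\mu\le r$ for some $\mu>0$, then the conclusions of Theorem 1 hold.*

**Proof.** Young's inequality and $\|\tilde W_c\|\le\|Z\|$ give $D(Z)\ge\alpha\|Z\|^2-\iota(\|Z\|)$. The ratio $\iota(y)/y^2$ is nonincreasing and is at most $\alpha/2$ at $y=\mu$. Hence (9) holds. $\square$

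*Remark 2.* We have corrected evident misprints in the original, such as the sign convention for $\tilde\theta$, the omission of $A\theta$ from (6) and from $\Delta$, and the garbled second term of $\varpi_0$. Beyond these, the bound $\dot V_L\le-D$ differs from its inequality (47) in three places.

1. The original has $\varpi_4\|\tilde W_a\|$ in place of $\varpi_4\|\tilde W_c\|\|\tilde W_a\|$, so its gain condition reads $\upsilon_l^{-1}(\iota(1))\le r$. This is enough for Corollary 1 when $\upsilon_l^{-1}(\iota(1))\le1$. Section 7 shows that it is not enough in general. One may instead absorb the product into the squares, as the gain conditions of Kamalapurkar et al. (2016) do. That is another way of verifying (9), so Theorem 1 covers it as well.
2. The printed constants correspond to $\overline\psi=1$, which is admissible when $\nu\ge1/4$.
3. The original uses $k_\theta\underline\sigma_\theta$ in its (47), and $(k_\theta-1)\underline\sigma_\theta+\beta_\theta/(k_\theta\overline\Gamma)$ in its (50a), where the computation gives $\lambda_\theta$. If $\Gamma(0)\preceq\beta_\theta(k_\theta\underline\sigma_\theta)^{-1}I$, the proof of Lemma 1 allows $\overline\Gamma=\beta_\theta/(k_\theta\underline\sigma_\theta)$, and the three expressions coincide.

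When these three side conditions hold, Corollary 1 gives the theorem with its printed constants. We do not claim those constants otherwise.

The estimate (10) also yields Theorem 2 of the original, without its gain condition.

**Theorem 2.** *Under Assumptions 1 and 2, $\|(\tilde z,\tilde\theta)\|$ decays exponentially on the interval of existence of any solution.*

**Proof.** By (10), $\dot E_\theta\le-2\min\{\gamma,\lambda_\theta\underline\Gamma\}E_\theta$. By the bounds on $\Gamma$, $E_\theta$ is comparable to $\|(\tilde z,\tilde\theta)\|^2$. $\square$

## 7. Analytical Study

This section is not needed for the proofs above. It uses one scalar system to show that the hypotheses of Theorem 1 can be met, and that $\iota(\mu)$ cannot be replaced by $\iota(1)$.

Let $\dot x=\theta x+u$ with $\theta=-3$ and $\overline\theta=4$, and take
$$h(x)=1-\max\{|x|-\chi,0\}^2,\quad B(y)=\frac1y,\quad Q=\Big(3+\frac1{4R}\Big)I_2,\quad V^*=\sigma=\tfrac12\|s\|^2 .$$
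On $\Omega=\mathcal C_\chi=[-\chi,\chi]\times\{0\}$ the problem is linear-quadratic, (6) holds, and $V^*$ is the optimal cost. Here $W=1$, $\epsilon=0$, $\overline\Delta=0$, and $\overline{G_\sigma}=\chi^2/R$. Take $\overline W=2$ and $\overline\psi=1$. The printed constants are the same if $\Omega$ is enlarged to the disc of radius $\chi$.

Choose $\gamma=\nu=k_{c_1}=k_{c_2}=M=\Gamma(0)=\Upsilon(0)=1$ and $\beta_c=1/4$. Use a fixed stack with $\Sigma=\underline\sigma_\theta$ and let $\beta_\theta=k_\theta\underline\sigma_\theta$, so that $\Gamma\equiv1$. Extrapolate at
$$s_1=\big(|\hat\theta-\hat W_a/(2R)|^{-1/2},\,0\big).$$
While $s_1\in\Omega$, we have $|\omega(s_1)|=1$. Then $\underline c_1=\lambda_c=1/4$ and $1\le\Upsilon^{-1}\le2$, so we may take $\underline v_l(y)=y^2/2$, $\overline v_l(y)=y^2$, and $r=\chi/\sqrt2$.

### 7.1 Feasibility of the Hypotheses

Let $\chi=1$, $k_{a_1}=1/4$, and $k_{a_2}=1/R$. As $R\to\infty$, $D$ converges uniformly on the unit ball to
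$$3\|s\|^2+\tilde z^2+k_\theta\underline\sigma_\theta\tilde\theta^2-\varpi_1|\tilde\theta\tilde W_c|+\tfrac14\big(\tilde W_c^2-|\tilde W_c\tilde W_a|+\tilde W_a^2\big),$$
which is positive definite for large $k_\theta$. Any prescribed $\mu\in(0,r]$ therefore satisfies (9) once $R$ is large.

For $R\ge3$, we have $s_1\in\Omega$ whenever $\|Z\|\le3/2$. Estimate (13), with $\chi'\le3/2$, shows that solutions with $\|Z(0)\|\le r$ stay in this ball. Hence Assumption 4 holds along all of them.

### 7.2 Failure of the Printed Gain Condition

Let $R=1000$, $\chi=R^2$, $k_{a_1}=3R^3$, $k_{a_2}=1$, $\varepsilon_1=\varepsilon_2=1/8$, and $\varepsilon_3=2R^3$. Then $\varpi_5=R^3$ and $\varpi_3+\varpi_4=7R^3+2$, and $\alpha=1/8$ for large $k_\theta$. With $\upsilon_l(y)=y^2/16$,
$$\upsilon_l^{-1}(\iota(1))<4.5\cdot10^5<r,$$
so all the printed gain conditions hold.

Start from $\tilde z=\tilde\theta=0$, $x=\chi/4$, and $\hat W_a=\hat W_c=-\chi/4$. Then $\|Z(0)\|\le r$, and $\tilde\theta\equiv0$ by Theorem 2. Put $a=-\hat W_a$, $c=-\hat W_c$, and $q=\nabla\sigma G=x+z\beta'(x)$.

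Consider the initial interval on which $x>0$, $c>0$, and $a\ge\chi/60$. On it, $q\ge x$, $a\ge12R$, and $s_1\in\Omega$, so Assumption 4 holds and
$$\dot x=-3x+\frac{aq}{2R}\ge\frac{aq}{4R}\ge\frac{R}{240}\,x. \tag{14}$$
Multiplying the first inequality by $q$ gives $\omega\ge\frac14G_\sigma a\ge0$, and the same computation applies at $s_1$. Consequently, $-\Xi_a\le\langle\psi\omega\rangle\le2$. Since also $\hat\delta\ge-\omega c$ and $\Upsilon\le1$,
$$\dot c\ge-2c,\qquad\dot a\ge(k_{a_1}-2)c-(k_{a_1}+1)a .$$
For $t\le1$, the first inequality gives $c\ge e^{-2}\chi/4>\chi/30$. The second then gives $\dot a>0$ whenever $a=\chi/60$. The three defining inequalities thus persist for as long as the solution exists in $[0,1]$.

If the solution existed on all of $[0,1]$, then (14) would give $x(1)>\chi+1$, contradicting (3). Hence $Z$ becomes unbounded by time $1$, although it starts in the prescribed set.

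## 8. Conclusion

The two adaptive loops of the barrier-state controller are instances of one linear system with skew-symmetric coupling. One energy estimate and one conserved quantity therefore suffice to prove safety and ultimate boundedness, under the localized value function assumption and the corrected gain condition. Like the original, the result is local, needs a full-rank history stack from the initial time, and assumes excitation at the extrapolation points along the solution.
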